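# Matching the optimal step sizes of the Hermitian and skew-Hermitian splitting iteration takes exponentially many solves in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum residual Hermitian and skew-Hermitian splitting (HSS) method attaches a step size to each half-step of the HSS iteration. We study the cost of doing as well as the jointly optimal step sizes when the matrix is accessed only by applying functions of its Hermitian and skew-Hermitian parts to vectors. For $k$ steps, $2^{\Theta(k)}$ such operations are necessary and sufficient in the worst case, even for randomized algorithms. If at most $p$ steps may be non-unit and $p$ exceeds an absolute constant, the cost is $(2k/p)^{\Theta(p)}$. The lower bound comes from positive definite matrices of large order for which suitable step sizes give a direct solver, while no algorithm below this cost can essentially improve on the classical HSS error bound. An exponential lower bound is also proved for Hermitian positive definite systems with two Hermitian positive definite preconditioners.

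**Keywords** Hermitian and skew-Hermitian splitting · Minimum residual · Iteration parameter · Multiple preconditioners · Query complexity

**Mathematics Subject Classification** 65F10 · 65F08 · 68Q17

## 1 Introduction

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n,\tag{1}$$

whose Hermitian part $H=(A+A^*)/2$ is positive definite, and let $S=(A-A^*)/2$. For a shift $\alpha>0$, Yang, Cao and Wu [17] studied the scheme

$$\begin{cases}x^{(j+\frac12)}=x^{(j)}+\beta_j(\alpha I+H)^{-1}r^{(j)},\\ x^{(j+1)}=x^{(j+\frac12)}+\gamma_j(\alpha I+S)^{-1}r^{(j+\frac12)},\end{cases}\tag{2}$$

where $r^{(j)}=b-Ax^{(j)}$. We take $x^{(0)}=0$ throughout. The choice $\beta_j=\gamma_j=1$ is the HSS iteration of Bai, Golub and Ng [2]. When the spectrum of $H$ lies in $[\alpha/\sqrt\kappa,\alpha\sqrt\kappa]$, the HSS iterates satisfy

$$\|(\alpha I+S)(x^{(t)}-x)\|\le\sigma^t\|(\alpha I+S)x\|,\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{3}$$

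Two questions were raised in [17]: are the unit step sizes optimal, and if not, can the optimal ones be found? The minimum residual HSS (MRHSS) method proposed there chooses each step size by a line search. In experiments it was often much faster than GMRES with the HSS preconditioner. This is possible because its iterates leave the preconditioned Krylov subspace. An unconditionally convergent variant was later given in [16].

With a single preconditioner, the step size problem has a complete solution. After $k$ steps, GMRES [14] is at least as good on each system as the best $k$ step sizes for that system. Scheme (2), however, uses two preconditioners that need not commute. For such situations, Bridson and Greif [5] introduced a multipreconditioned conjugate gradient method, and Greif, Rees and Szyld [7] introduced multipreconditioned GMRES. The complete version of the latter matches every choice of step sizes, but its search space generally grows exponentially. Linear growth is known for special preconditioners [3,5,7]; otherwise the space is truncated heuristically. These results leave open whether some other algorithm achieves the same optimality at polynomial cost.

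Lower bounds for solving (1) by matrix-vector products go back to Nemirovski and Yudin [13]. Randomized algorithms were treated by Braverman et al. [4], by Dereziński, Epperly and Meyer [6], and by Shamir [15]. Those bounds show that certain systems are hard to solve. The present question calls for hard systems on which a very short iteration of the form (2) nevertheless succeeds.

In this work we construct such systems. We consider black-box algorithms, which may apply arbitrary functions of $H$ and of $S$ to vectors but have no other access to $A$. In the worst case over matrices of unrestricted order, the two questions have the following answers.

- Unit step sizes can be exponentially far from optimal. There are systems on which HSS needs order $\sqrt\kappa$ steps to reduce the error in (3) by a factor of ten, whereas $O(\log\kappa)$ steps of (2), with step sizes in $[0,1]$, give the exact solution for every right-hand side.
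- The optimal step sizes can be neither found nor matched cheaply. On the same systems, every black-box algorithm needs order $\sqrt\kappa$ operations. In general, matching the best $k$ steps costs $2^{\Theta(k)}$ operations.

Thus no black-box method of polynomial cost extends the optimality of GMRES to the two HSS preconditioners.

Section 2 formulates the problem and gives the upper bound. Section 3 proves the lower bound. Section 4 treats two Hermitian positive definite preconditioners, and Sect. 5 contains concluding remarks.

## 2 The optimal step size problem

Put $M_1=A(\alpha I+H)^{-1}$ and $M_2=A(\alpha I+S)^{-1}$. A *schedule* $\theta=(\beta_j,\gamma_j)_{j=0}^{k-1}\in\mathbb C^{2k}$ produces the residual $r^{(k)}=R(\theta)b$, where

$$R(\theta)=(I-\gamma_{k-1}M_2)(I-\beta_{k-1}M_1)\cdots(I-\gamma_0M_2)(I-\beta_0M_1).\tag{4}$$

Step $j$ is a *unit step* if $\beta_j=\gamma_j=1$. For $1\le p\le k$, let $\mathcal S(k,p)$ be the set of schedules with at most $p$ non-unit steps. In particular, $\mathcal S(k,k)=\mathbb C^{2k}$.

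For $\kappa>1$, let $\mathcal P(\alpha,\kappa)$ be the class of matrices, of any order, whose Hermitian part has spectrum in $[\alpha/\sqrt\kappa,\alpha\sqrt\kappa]$. For this class, $\alpha$ is the quasi-optimal shift of [2].

**Definition 1** A *black-box algorithm with $t$ calls* is given $b$ and the parameters $\alpha,\kappa,k,p$. It may request at most $t$ vectors $\varphi(H)v$ and at most $t$ vectors $\psi(S)v$, in any order, and it then returns a vector $\hat x$. The vectors $v$ and the scalar functions $\varphi,\psi$ may depend measurably on earlier answers and on random choices. Arithmetic is exact, and all other computation is free.

The calls include products with $H$ and $S$ and solves with arbitrary complex shifts. The definition therefore covers MRHSS, HSS with variable shifts, and flexible or multipreconditioned Krylov methods built from these solves.

Fix any $\Lambda\ge1$. Let $t_*(k,p)$ be the least $t$ for which some algorithm with $t$ calls achieves

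$$\|b-A\hat x\|\le\Lambda\inf_{\theta\in\mathcal S(k,p)}\|R(\theta)b\|\tag{5}$$

with probability at least $1/2$, for every $A\in\mathcal P(\alpha,\kappa)$ and every $b$. The following method, in the spirit of the complete method of [7], gives an upper bound.

**Method 1** (The exhaustive minimum residual method)

(i) *Run* (2) *for every schedule in $\mathcal S(k,p)$ whose entries are $0$ or $1$.*

(ii) *Return the vector of least residual norm in the complex affine hull of the resulting iterates.*

The matrix $R(\theta)$ is affine in each entry of $\theta$. Interpolating in the entries of the non-unit steps shows that this hull contains the iterate of every $\theta\in\mathcal S(k,p)$. Hence (5) holds with $\Lambda=1$. There are $\sum_{j\le p}\binom kj3^j\le(3ek/p)^p$ runs. Each needs at most $2k+1$ calls of either kind, including the final residual. Therefore

$$t_*(k,p)\le(2k+1)(3ek/p)^p\le(2k/p)^{5p}.\tag{6}$$

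**Remark 1** A known schedule can be run with $3k$ calls. Up to this cost, finding a near-optimal schedule is at least as hard as achieving (5).

**Remark 2** Theorem 1 of [17] states that the two line searches of one MRHSS step are jointly optimal. This does not hold in general. Take $A=(1+\mathrm i)\operatorname{diag}(1,2)$, $\alpha=1$ and $b=(1,1)^T$. Then

$$M_1=(1+\mathrm i)\operatorname{diag}\Big(\frac12,\frac23\Big),\qquad M_2=\operatorname{diag}\Big(1,\frac{2+2\mathrm i}{1+2\mathrm i}\Big).$$

The first line search gives $r^{(1/2)}=(4,-3)^T/25$. This is not an eigenvector of $M_2$, so $r^{(1)}\ne0$. However, $\beta_0=3/(2+2\mathrm i)$ and $\gamma_0=1$ give $r^{(1)}=0$.

## 3 The cost of the optimal step sizes

In this section we first prove three lemmas on random unitary matrices, and then use them to hide a schedule in a positive definite matrix.

All constants in $O(\cdot)$ are absolute. The integer $q$ exceeds a suitable absolute constant, and $N\ge q^{10}$. We write $\|\cdot\|_F$ for the Frobenius norm and $\Pi_{\mathcal X}$ for the orthogonal projector onto $\mathcal X$. Distances between probability laws are in total variation.

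A *forward query* to a unitary matrix $V\in\mathrm U(N)$ returns $Vv$, and a *backward query* returns $V^*v$. After some queries, $V$ is known on a subspace $\mathcal X$. Its *known part* is the partial isometry $K=V\Pi_{\mathcal X}$, with range $\mathcal Y$. By subtracting known components, we may assume that forward queries are unit vectors in $\mathcal X^\perp$ and backward queries are unit vectors in $\mathcal Y^\perp$. A *Haar completion* of $K$ is $K+V'$, where $V'$ is a uniformly distributed isometry from $\mathcal X^\perp$ onto $\mathcal Y^\perp$, extended by zero.

We use the following standard facts.

- **(F1)** Suppose that independent Haar matrices are queried adaptively. Given the answers, they are independent Haar completions of their known parts. This follows by induction from the invariance of Haar measure; compare [6, Theorem 3.1] and [15, Lemma 3].
- **(F2)** If $u$ is uniform on the unit sphere of a subspace of dimension at least $N/2$, then $\mathbb E\|\Pi_{\mathcal E}u\|^2\le2\dim\mathcal E/N$ for every fixed subspace $\mathcal E$.
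- **(F3)** A function on $\mathrm U(n')$ with Lipschitz constant $L$ in the Frobenius norm has variance $O(L^2/n')$ under Haar measure [12, Theorem 5.17].
- **(F4)** For $n'\ge2q$, a $q\times q$ corner $X$ of a Haar matrix in $\mathrm U(n')$ has density proportional to $\det(I-X^*X)^{n'-2q}$ on $\|X\|<1$ [1,12].
- **(F5)** The complex Gaussian laws $\mathcal N(\mu,I-\Delta)$ and $\mathcal N(0,I)$ are at distance $O(\|\mu\|+\|\Delta\|_F)$. This follows from Pinsker's inequality when $\|\Delta\|_F\le1/2$, and is trivial otherwise.

The first lemma provides a hard system.

**Lemma 1** *Let $0<\rho\le1-1/q$, let $f$ be a fixed unit vector, and let $W\in\mathrm U(N)$ be Haar distributed. Put $z=(I-\rho W)^{-1}f$. Suppose that an algorithm makes at most $q$ queries to $W$, and that its forward queries come in at most $\tau$ batches, each chosen before any of its answers is seen. Then its output $\hat z$ satisfies*

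$$\|\hat z-z\|\ge0.9\,\rho^{\tau+1}\|z\|$$

*with probability $1-O(1/q)$.*

*Proof* For the current known subspace $\mathcal X$, let $\xi\in\mathcal X$ be the unique vector such that

$$g=f-(I-\rho W)\xi\perp\mathcal X.$$

Both $\xi$ and $g$ are determined by the answers, and initially $g=f$. Suppose that $\mathcal X$ grows to $\mathcal X'$. Put $\Pi=\Pi_{\mathcal X'}$ and $a=\Pi g$, so that $a\perp\mathcal X$. The increment $\eta$ of $\xi$ and the new residual $g'$ satisfy

$$\eta=a+\rho\Pi W\eta,\qquad g'=g-a+\rho(I-\Pi)W\eta.\tag{7}$$

Let $\delta=q^{-3}$. A backward query adds to $\mathcal X$ a uniform unit vector of $\mathcal X^\perp$. By (F2), $\|a\|\le\delta\|g\|$ except with probability $O(q^{-3})$. Then (7) gives $\|\eta\|\le q\|a\|$ and $\|g'\|\ge(1-3q\delta)\|g\|$.

For a forward batch, $\mathcal X'$ and $a$ are determined before the answers are seen. Let $u$ be the component of $Wa$ orthogonal to $\mathcal X'+\operatorname{span}\{g\}$. By (F1) and (F2), $\|Wa-u\|\le\delta\|a\|$ except with probability $O(q^{-3})$. Then (7) gives $\|\eta-a\|\le q\delta\|a\|$ and

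$$\|g'-(g-a+\rho u)\|\le\rho(1+q)\delta\|a\|.$$

Moreover,

$$\|g-a+\rho u\|^2=\|g\|^2-\|a\|^2+\rho^2\|u\|^2\ge\rho^2(1-\delta)^2\|g\|^2.$$

Hence $\|g'\|\ge\rho(1-3q\delta)\|g\|$. There are at most $q$ updates, so with probability $1-O(q^{-2})$ the final residual satisfies

$$\|g\|\ge(1-3/q)\rho^\tau.\tag{8}$$

Now condition on all the answers and write $W=K+W'$ as in (F1). We have $z=\xi+h$, where

$$h=(I-\rho W)^{-1}g=g+\rho Wh.$$

Fix a unit vector $s$. Since $Kg=0$, every nonzero term in the expansion of $Wh=\sum_{j\ge1}\rho^{j-1}(K+W')^jg$ contains $W'$. The law of $W'$ is invariant under multiplication by unimodular scalars, so $(Wh,s)$ has mean zero. By the resolvent identity, it is a Lipschitz function of $W'$ with constant $q^2\|g\|$. By (F3),

$$|(Wh,s)|\le\|g\|/q\tag{9}$$

except with probability $O(q^6/N)$.

Taking $s=g/\|g\|$ in (9) gives

$$(1-\rho^2)\|h\|^2=\|g\|^2+2\rho\operatorname{Re}(Wh,g)=(1+O(1/q))\|g\|^2.$$

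The same argument, applied before any query, gives $(1-\rho^2)\|z\|^2=1+O(1/q)$ except with probability $O(q^6/N)$. Finally, choose $s$ so that $\hat z-\xi-g$ is a multiple of $s$. Then

$$\|z-\hat z\|^2\ge\rho^2\big(\|h\|^2-|(Wh,s)|^2\big)\ge(1-O(1/q))\rho^2\|g\|^2\|z\|^2.$$

Together with (8), this proves the lemma. □

The next lemma shows that a product of partly known unitary matrices is almost Haar distributed when the known parts have small products. The comparison of a corner with a Gaussian matrix through (F4) follows the approach of Aaronson and Arkhipov [1]; see also Jiang [11] for the orthogonal case.

**Lemma 2** *Let $2\ell\le q$, and let $K_1,\dots,K_{2\ell}$ be $N\times N$ partial isometries of rank at most $q$ such that*

$$\|K_\ell\cdots K_1\|_F\le1/N,\qquad\|K_{2\ell}\cdots K_{\ell+1}\|_F\le1/N.$$

*If the $V_j$ are independent Haar completions of the $K_j$, then the law of $V_{2\ell}\cdots V_1$ is within $O(1/q)$ of Haar measure.*

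*Proof* Call an $N\times q$ matrix with orthonormal columns a frame. For any fixed frame $E_0$, put $E_j=V_jE_{j-1}$ and $D_j=K_jE_{j-1}$. Let $\mathcal Y_j$ be the range of $K_j$. The polar decomposition gives

$$E_j=D_j+\Omega_j(I-D_j^*D_j)^{1/2},\qquad D_{j+1}=K_{j+1}E_j,\tag{10}$$

where $\Omega_j$ is a uniform frame in $\mathcal Y_j^\perp$, independent of the past. It follows that

$$\|D_j\|_F\le\|K_j\cdots K_1\|_F+\sum_{l<j}\|K_{l+1}\Omega_l\|_F.$$

By (F2), $\mathbb E\|K_{l+1}\Omega_l\|_F^2\le2q^2/N$. Therefore

$$\mathbb E\|D_j\|_F^2=O(q^4/N)\qquad(j\ge\ell).\tag{11}$$

For $\ell\le j<2\ell$, we replace the transition (10) by

$$D_{j+1}=K_{j+1}(D_j+\Xi_j),\tag{12}$$

where $\Xi_j$ has independent columns with law $\mathcal N(0,(I-K_jK_j^*)/N)$. To estimate the error, note that $K_{j+1}$ reads only $q$ coordinates in a suitable orthonormal basis of $\mathcal Y_j^\perp$. These coordinates of $\Omega_j$ form a corner $X$ as in (F4), with $N-q\le n'\le N$. We compare it with the Gaussian matrix whose density is proportional to $\exp(-N\|X\|_F^2)$.

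By Markov's inequality, the set $\|X\|_F^2\le q^4/N$ has probability $1-O(q^{-2})$ under both laws. On this set, the logarithm of the density ratio differs from a constant by

$$(n'-2q)\log\det(I-X^*X)+N\|X\|_F^2=O\big(q\|X\|_F^2+N\|X\|_F^4\big)=O(q^{-2}).$$

So the two laws are at distance $O(q^{-2})$. By (F5), removing the factor $(I-D_j^*D_j)^{1/2}$ costs a further $O(\sqrt q\,\|D_j\|_F^2)$. We sum these errors over $j$ and take expectations in the original chain. By (11), the replacement changes the law of $D_{2\ell}$ by $O(1/q)$.

Put $L_j=K_{2\ell}\cdots K_{j+1}$. Under (12), given $D_\ell$, the matrix $D_{2\ell}$ has mean $L_\ell D_\ell$ and independent Gaussian columns with covariance

$$\frac1N\sum_{j=\ell}^{2\ell-1}L_j(I-K_jK_j^*)L_j^*=\frac1N\big(\Pi_{\mathcal Y_{2\ell}}-L_{\ell-1}L_{\ell-1}^*\big).$$

Both $L_\ell D_\ell$ and $L_{\ell-1}$ have Frobenius norm at most $1/N$. By (F5), this law is within $O(N^{-1/2})$ of a law that does not depend on $E_0$.

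By (10), the conditional law of $E_{2\ell}$ given $D_{2\ell}$ does not depend on $E_0$ either. Hence any two starting frames give laws of $E_{2\ell}$ at distance $O(1/q)$. A uniform starting frame gives a uniform $E_{2\ell}$. Thus $E_{2\ell}$ is within $O(1/q)$ of uniform for every $E_0$.

Choose $E_0$ so that its range contains the initial space of $K_1$. The law of $V_{2\ell}\cdots V_1$ is then invariant under right multiplication by unitary matrices that fix $E_0$. Given the image of $E_0$, it therefore has the same conditional law as a Haar matrix. The assertion follows. □

We now show that one relation among many random unitary matrices can be hidden. Consider matrices $V_{j,a}\in\mathrm U(N)$ with $1\le j\le m$ and $1\le a\le d$. For a word $w\in\{1,\dots,d\}^m$, write

$$V_w=V_{m,w_m}\cdots V_{1,w_1}.$$

Let a unitary matrix $B_w$ be given for each word. Under the law $\mathbb P_0$, the $V_{j,a}$ are independent Haar matrices. Under $\mathbb P_1$, we draw them in the same way, draw $w$ uniformly, and then redefine $V_{m,w_m}$ so that $V_w=B_w$.

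**Lemma 3** *Let $d\ge64$, let $m\le q$ be a multiple of $4$, and let $N\le d^{m/64}$. Suppose that an algorithm makes at most $q$ forward or backward queries to the $V_{j,a}$. The vectors are chosen adaptively, and the order of the matrices and directions is fixed. Then every measurable function $F$ of the answers with values in $[0,1]$ satisfies*

$$\mathbb E_1F\ge\mathbb E_0F-O(1/q),$$

*uniformly in the matrices $B_w$.*

*Proof* By fixing its random choices, we may assume that the algorithm is deterministic. We first work under $\mathbb P_0$, with normalized queries.

By (F1) and (F2), with probability $1-O(q^4/N)$ any two answers have inner product at most $1/q$ in modulus. Assume that this holds. The Gram matrix of the answers $u$ then has norm at most $2$, so $\sum uu^*\preceq2I$.

Fix $j$ and split the known part of $V_{j,a}$ as $K_{j,a}=K_a^++K_a^-$. Here $K_a^+$ is the sum of $uv^*$ over the forward queries $v$ with answers $u$, and $K_a^-$ is the sum of $vu^*$ over the backward ones. Then

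$$\sum_aK_a^+(K_a^+)^*\preceq2I,\qquad\sum_a(K_a^-)^*K_a^-\preceq2I.$$

For any matrix $X$, it follows that

$$\Big\|\sum_aK_a^+XK_{j,a}^*\Big\|_F^2\le2\sum_a\|XK_{j,a}^*\|_F^2\le2d\|X\|_F^2,$$

$$\Big\|\sum_aK_a^-XK_{j,a}^*\Big\|_F^2\le d\sum_a\|K_a^-X\|_F^2\le2d\|X\|_F^2.$$

Hence the map $\Phi_j(X)=d^{-1}\sum_aK_{j,a}XK_{j,a}^*$ contracts the Frobenius norm by the factor $\sqrt{8/d}\le d^{-1/4}$. This splitting is modelled on Haagerup's inequality [8], and the conclusion is an elementary substitute for the expander property of random unitary matrices [10].

Put $\ell=m/4$. For a uniform word $w$,

$$\mathbb E_w\|K_{\ell,w_\ell}\cdots K_{1,w_1}\|_F^2=\operatorname{tr}\big(\Phi_\ell\circ\cdots\circ\Phi_1(I)\big)\le Nd^{-m/16}\le N^{-3}.$$

The same holds for the other three blocks of $\ell$ consecutive indices. Call the pair consisting of $w$ and the answers *good* if all four block products have Frobenius norm at most $1/N$. By Markov's inequality, the pair is good with probability $1-O(1/q)$.

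Condition on a good pair. By (F1) and Lemma 2, the two halves of the product $V_w$ are independent, and each is within $\varepsilon=O(1/q)$ of Haar measure. Their laws therefore dominate densities $\phi',\phi''$ with values in $[0,1]$ and integrals at least $1-\varepsilon$. Since $st\ge s+t-1$ on $[0,1]^2$, the convolution $\phi''*\phi'$ is at least $1-2\varepsilon$ everywhere. Thus, for every Borel set $\mathcal B\subset\mathrm U(N)$,

$$\mathbb P_0(V_w\in\mathcal B\mid\text{answers})\ge(1-2\varepsilon)\operatorname{Haar}(\mathcal B).\tag{13}$$

For $\eta>0$, define $\mathbb P^\eta$ by drawing $w$ uniformly and conditioning $\mathbb P_0$ on $\|V_w-B_w\|<\eta$. Under $\mathbb P_0$, each $V_w$ is Haar distributed. Hence (13) gives

$$\mathbb E^\eta F\ge(1-2\varepsilon)\,\mathbb E_w\mathbb E_0[F\,1_{\rm good}]\ge\mathbb E_0F-O(1/q),$$

uniformly in $\eta$.

As $\eta\to0$, the law $\mathbb P^\eta$ converges weakly to $\mathbb P_1$. This proves the lemma when $F$ and the maps that choose the original, unnormalized queries are continuous. In general, the theorems of Lusin and Tietze allow us to replace these finitely many maps by continuous ones, changing the run and the value of $F$ with arbitrarily small probability under both $\mathbb P_0$ and $\mathbb P_1$. The lemma follows. □

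We can now prove the main result.

**Theorem 1** *There are absolute constants $c>0$ and $p_0$ with the following property. For all $\alpha>0$, $\kappa>1$ and $p_0\le p\le k$, there are a random matrix $A\in\mathcal P(\alpha,\kappa)$ and a vector $b\ne0$ such that:*

(i) *for every realization of $A$, some schedule $\theta\in\mathcal S(k,p)$ with entries in $[0,1]$ satisfies $R(\theta)=0$;*

(ii) *for $1\le t\le(2k/p)^{cp}$, every black-box algorithm with $t$ calls satisfies*

$$\|(\alpha I+S)(\hat x-x)\|\ge\frac{\sigma^{t+2}}2\|(\alpha I+S)x\|,\qquad\|b-A\hat x\|\ge\frac{\sigma^{t+2}}{2\kappa}\|b\|\tag{14}$$

*with probability at least $0.99$ over $A$ and its own random choices.*

*Proof* By scaling, we may take $\alpha=1$. Set

$$m=4\Big\lfloor\frac p{800}\Big\rfloor,\qquad d=2\Big\lfloor\frac k{6m}\Big\rfloor,\qquad c=10^{-6},$$

and

$$q=\lfloor d^{m/1000}\rfloor,\qquad N=q^{10},\qquad\rho=\min\{\sigma,1-1/q\}.\tag{15}$$

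Then $d$ is even, $d\ge64k/p$, $m\ge p/400$ and $3md\le k$. In particular, $t\le d^{m/2000}$. If $p_0$ is large enough, then $q$ is as large as the lemmas require, and

$$q\ge60\,tmd^2,\qquad\rho^{t+2}\ge0.9\,\sigma^{t+2}.\tag{16}$$

*Step 1: Cayley transforms.* Let $C$ be Hermitian with $\|C\|\le\rho$, and let $U$ be unitary without the eigenvalue $-1$. Define

$$H=(I-C)(I+C)^{-1},\qquad S=(I-U)(I+U)^{-1},\qquad T=CU.$$

Then $A=H+S\in\mathcal P(1,\kappa)$, and direct multiplication gives

$$(I+C)A=(I-T)(I+S).\tag{17}$$

We track the residual $r$ through $y=(I+C)r=2(I+H)^{-1}r$. A unit step maps $r$ to $(I-H)U(I+H)^{-1}r$, so it maps $y$ to $Ty$. By (17), the step $(\beta,\gamma)=(0,\gamma)$ acts as

$$y\mapsto y-\gamma(I-T)(I+C)^{-1}y.\tag{18}$$

*Step 2: the matrix.* The space is a direct sum of copies of $\mathbb C^N$, one for each *site*. There is a site $\star$, called the *core*. There are also $m$ *lanes*, indexed by $j=0,\dots,m-1$ modulo $m$. Lane $j$ consists of the sites $(j,l)$ with $0\le l\le3d$. We call $(j,0)$ a *source*. For $1\le a\le d$, we call $(j,a)$ an *entry* and $(j,d+2a)$ an *exit*. The vector with block $v$ at site $s$ and zeros elsewhere is written $e_s\otimes v$.

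Let $W$ and $V_{j,a}$ be unitary matrices of order $N$. Define a Hermitian unitary matrix $Z$ by the exchanges

$$e_{j-1,d+2a}\otimes v\ \longleftrightarrow\ e_{j,a}\otimes V_{j,a}v\qquad(1\le j\le m,\ 1\le a\le d),$$

$$e_\star\otimes v\ \longleftrightarrow\ e_{0,d+1}\otimes v,$$

with $Z$ the identity at all other sites. Define a unitary matrix $\Sigma$ by

$$e_\star\otimes v\mapsto e_\star\otimes Wv,\qquad e_{j,l}\otimes v\mapsto e_{j,l+1}\otimes v\ \ (l<3d),\qquad e_{j,3d}\otimes v\mapsto e_{j,0}\otimes Q_jv,$$

where the unitary matrices $Q_j$ are chosen below. Let $J$ be the orthogonal projector that annihilates the sources. It commutes with $Z$. Put

$$C=\rho JZ,\qquad U=Z\Sigma.$$

Then $T=\rho J\Sigma$. Thus $T$ acts as $\rho W$ on the core and as $\rho$ times the nilpotent forward shift on each lane.

The matrix $U$ permutes the sites. Since $d$ is even, the cycle through the source $(j,0)$ is

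$$\begin{aligned}(j,0)&\to(j-1,d+2)\to(j-1,d+3)\to(j,2)\to(j-1,d+6)\to\cdots\to(j,d)\\&\to(j,d+1)\to(j+1,1)\to(j,d+4)\to(j,d+5)\to(j+1,3)\to\cdots\to(j,3d)\to(j,0).\end{aligned}$$

For $j=0$, the core is inserted just before $(0,d+1)$. These $m$ cycles are distinct and each contains $3d+1$ lane sites, so they cover all sites.

For a site $s$, let $G_s$ be the product of the blocks of $U$ along its cycle from the source to $s$. It contains at most $2d$ factors $V_{j,a}^{\pm1}$ and at most one factor $W$. Choose $Q_j=\mathrm i\,G_{(j,3d)}^*$. With $G=\operatorname{diag}(G_s)$, we obtain

$$U=G(U_0\otimes I_N)G^*,\tag{19}$$

where $U_0$ is a fixed weighted permutation matrix. On each cycle, $U_0$ has one weight $\mathrm i$ and all other weights $1$. Every eigenvalue of $U$ is therefore a root of $\mathrm i$, and is different from $-1$. So Step 1 applies.

Let $W$ be Haar distributed. For each word $w$, put

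$$s(w)=m+1+md+\sum_{j=1}^mw_j,\qquad B_w=(I-\rho W)^{-1}(\rho I-W)W^{s(w)}.\tag{20}$$

The matrices $B_w$ are unitary. Given $W$, draw the $V_{j,a}$ from $\mathbb P_1$. This defines the random matrix $A$. Finally, fix a unit vector $f$ and set

$$b=(I+C)^{-1}(e_\star\otimes f)=\frac{(e_\star-\rho e_{0,d+1})\otimes f}{1-\rho^2}.$$

*Step 3: proof of* (i). Let $w$ be the word drawn in $\mathbb P_1$, so that $V_w=B_w$, and put $w_0=d+1$. If $Jy=y$, then $(I+C)^{-1}y=(I-\rho Z)y/(1-\rho^2)$. On such vectors the step $(0,1-\rho^2)$, which we call a *switch*, acts by (18) as

$$y\mapsto Ty+\rho(I-T)Zy.\tag{21}$$

Consider the following schedule:

1. Make $3d+1$ unit steps, followed by switch number $0$.
2. For $j=1,\dots,m$, make $d+2w_j-w_{j-1}\ge1$ unit steps, followed by switch number $j$.
3. Make $d+1-w_m$ unit steps, followed by the step $(0,1)$.
4. Make $3d+1$ unit steps.

It has $m+2\le p$ non-unit steps and at most $2md+6d+m+4\le3md\le k$ steps in all. We pad it with unit steps to length $k$. The property $Jy=y$ holds after the first step and is preserved afterwards.

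Start from an arbitrary residual. The first $3d+1$ steps empty the lanes and leave $y=e_\star\otimes v$ for some $v$. Let $s$ count the steps from switch $0$ onwards, including that switch. Put $v_0=v$ and $v_j=V_{j,w_j}v_{j-1}$. We claim that, just after switch $j\le m-1$:

- the core holds $\rho^sW^sv$;
- lane $j$ holds $\rho^s(I-T)(e_{j,w_j}\otimes v_j)$;
- lanes $j+1,\dots,m-1$ and the sites $(0,l)$ with $l\le d$ are empty.

For $j=0$, this is (21). Assume the claim for $j$. After the ensuing unit steps, with $s$ updated, lane $j$ holds $\rho^s(I-T)(e_{j,d+2w_{j+1}}\otimes v_j)$. This vector meets exactly one exit, because exits are two sites apart. The site $(0,d+1)$ is now empty, so $Zy$ vanishes on the core, and the next switch acts there as $\rho W$.

If $j<m-1$, then $Zy$ equals $\rho^se_{j+1,w_{j+1}}\otimes v_{j+1}$ on lane $j+1$. It vanishes on the higher lanes and at the sites $(0,l)$ with $l\le d$. So (21) gives the claim for $j+1$.

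If $j=m-1$, the restriction of $Zy$ to the sites $(0,l)$ with $l\le d$ is $\rho^se_{0,w_m}\otimes V_wv$. Switch $m$ therefore places $\rho^{s+1}V_wv$ at $(0,w_m)$. After the next $d+1-w_m$ unit steps we have $s=s(w)$, and the blocks of $y$ satisfy

$$y_\star=\rho^sW^sv,\qquad y_{0,d+1}=\rho^sV_wv.$$

By (18), the step $(0,1)$ changes the core block to

$$y_\star-\frac{(I-\rho W)(y_\star-\rho y_{0,d+1})}{1-\rho^2}=\frac{\rho^{s+1}}{1-\rho^2}\big[(W-\rho I)W^s+(I-\rho W)V_w\big]v.$$

This vanishes by (20). The last $3d+1$ unit steps empty the lanes and leave the core empty. Hence $R(\theta)=0$.

*Step 4: proof of* (ii). By (17), $(I+S)x=e_\star\otimes z$ with $z=(I-\rho W)^{-1}f$. Given an algorithm, let $\hat z$ be the core block of $(I+S)\hat x$. Computing it takes one more call to $S$.

We simulate all calls by queries to $W$ and the $V_{j,a}$. Any $\varphi(H)$ is a linear combination of $I$, $J$ and $JZ$. Applying it takes $2md$ queries to the $V_{j,a}$ and none to $W$. By (19), applying $\psi(S)$ amounts to applying $G^*$, a known matrix, and $G$. This takes at most $16md^2$ queries to the $V_{j,a}$, at most $3d+2$ backward queries to $W$, and a single batch of at most $3d+2$ forward queries to $W$.

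The order of the queries to the $V_{j,a}$ can be fixed by simulating both kinds of call each time, with zero vectors for the unused kind. By (16), there are still at most $q$ of these queries. There are also at most $q$ queries to $W$, with at most $t+1$ forward batches.

Let $\mathcal F$ be the event $\|\hat z-z\|\ge0.9\rho^{t+2}\|z\|$. Suppose first that the $V_{j,a}$ are drawn from $\mathbb P_0$, independently of $W$. Conditioning on them and applying Lemma 1 shows that $\mathcal F$ has probability $1-O(1/q)$.

For each fixed $W$, the event $\mathcal F$ is determined by the answers of the $V_{j,a}$ and the algorithm's random choices. We apply Lemma 3 and average over $W$. This shows that $\mathcal F$ has probability $1-O(1/q)\ge0.99$ for our random matrix $A$ as well.

On $\mathcal F$, the first inequality in (14) follows from (16). The second follows from the first and (17), since $I+C$ and $I-T$ have condition numbers at most $(1+\rho)/(1-\rho)\le\sqrt\kappa$. □

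**Theorem 2** *For all $\alpha>0$, $\kappa>1$, $\Lambda\ge1$ and $p_0\le p\le k$,*

$$(2k/p)^{cp}<t_*(k,p)\le(2k/p)^{5p}.$$

*In particular, $t_*(k,k)=2^{\Theta(k)}$.*

*Proof* The upper bound is (6). For the systems of Theorem 1, the right-hand side of (5) is zero. By (14), an algorithm with at most $(2k/p)^{cp}$ calls achieves (5) with probability at most $0.01$ on average over $A$. Hence it does so with probability at most $0.01$ for some fixed $A$. □

**Remark 3** The first bound in (14) is sharp up to two iterations and the factor $1/2$. For $\alpha=1$ and $u^{(j)}=(I+S)x^{(j)}$, the HSS iteration reads $u^{(j+1)}=C(Uu^{(j)}+b)+b$. So HSS attains (3) with $t$ calls.

**Remark 4** The obstruction does not depend on asking for an exact solution. Given $0<\varepsilon\le1/10$, take the least $p=k\ge p_0$ with $2^{ck}\ge\sqrt\kappa\log(1/\varepsilon)$. The hidden schedule then has $O(\log\kappa+\log\log(1/\varepsilon))$ steps. Since $\log(1/\sigma)\ge2/\sqrt\kappa$, Theorem 1 applies to every

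$$1\le t<\frac{\log(1/(2\varepsilon))}{\log(1/\sigma)}-2.$$

With that many calls, the relative error in the norm of (3) exceeds $\varepsilon$ with probability at least $0.99$. As $\kappa\to\infty$, this threshold is asymptotic to $\frac12\sqrt\kappa\log(1/(2\varepsilon))$.

## 4 A Hermitian example

In this section we show that the exponential cost also occurs in the setting of the multipreconditioned conjugate gradient method [5]. Let $A$, $P_1$ and $P_2$ be Hermitian positive definite, where the $P_j$ are applied as approximate inverses. Define $R(\theta)$ by (4) with $M_1=AP_1$ and $M_2=AP_2$.

**Theorem 3** *There are absolute constants $c,c_1>0$ and $k_0$ with the following property. For all $\kappa>1$ and $k\ge k_0$, there are random Hermitian positive definite matrices $A,P_1,P_2$ with $\operatorname{cond}(A)\le c_1\kappa$ and $\operatorname{cond}(P_j)\le c_1$, and a random vector $b\ne0$, such that:*

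(i) *for every realization, some schedule of $k$ steps with nonnegative entries satisfies $R(\theta)=0$;*

(ii) *for $1\le t\le2^{ck}$, every algorithm that is given $b$ and accesses $A,P_1,P_2$ only through at most $t$ products with each satisfies $\|\hat x-x\|\ge\frac12\sigma^{t+1}\|x\|$ with probability at least $0.99$.*

*Proof* Take $d=64$, $m=4\lfloor k/1200\rfloor$ and $c=10^{-6}$. Define $q,N,\rho$ by (15). For large $k_0$, (16) holds and $2N\le d^{m/64}$.

The sites are now a core $\star$ carrying $\mathbb C^N$, and sites $h_0,\dots,h_m$ and $(j,a)$, each carrying $\mathbb C^{2N}$. Here $1\le j\le m$ and $1\le a\le d$. Let $\iota:\mathbb C^N\to\mathbb C^{2N}$ be the inclusion onto the first $N$ coordinates, and let $V_{j,a}\in\mathrm U(2N)$. Let $Z$ be the Hermitian matrix with the blocks

$$\star\xrightarrow{\ \iota\ }h_0,\qquad h_{j-1}\xrightarrow{\ V_{j,a}\ }(j,a)\xrightarrow{\ I\ }h_j,\qquad h_m\xrightarrow{\ \iota^*\ }\star$$

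and their adjoints. Each site has at most $128$ neighbours, so $\|Z\|\le128$. Put $P_2=I-Z/256$.

Colour the sites other than the core with the integers $1,\dots,132$. Give $h_0$ and $h_m$ their own colours. Colour the other $h_j$ by the parity of $j$, and colour $(j,a)$ by $a$ together with the parity of $j$. Let $P_1$ multiply each of these sites by its colour and act as the identity on the core. Define

$$\varphi_0(\lambda)=\prod_{\nu=1}^{132}\Big(1-\frac\lambda\nu\Big),\qquad\varphi_\nu(\lambda)=\Big(1-\frac\lambda\delta\Big)\prod_{\nu'\ne\nu}\Big(1-\frac\lambda{\nu'}\Big).$$

Here $\delta\in(0,1)$ is an absolute constant, chosen so small that $|\varphi_\nu(\nu)|\ge512$ for every colour $\nu$.

For a Haar matrix $W\in\mathrm U(N)$, put

$$A=A_0\oplus I,\qquad A_0=\frac\delta4(I-\rho W)^*(I-\rho W),$$

with $A_0$ acting on the core. The spectrum of $A_0$ lies in $[\delta(1-\rho)^2/4,\delta]$. The stated bounds on the condition numbers follow, and $\|A_0^{-1}\|=O(q^2)$.

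Each $\varphi_\nu(AP_1)$ is a product of $132$ factors $I-\beta AP_1$ with $\beta>0$, and is a contraction on the core. Outside the core, it annihilates every site whose colour is not $\nu$. The factor $I-AP_2$ maps $r$ to $Zr/256$ outside the core, and to $(I-A_0)r_\star+A_0(Zr)_\star/256$ on the core.

Fix a word $w$. First apply $\varphi_0(AP_1)$, which leaves a residual $e_\star\otimes v$. Then make $2m+1$ moves along the path

$$h_0,\ (1,w_1),\ h_1,\ \dots,\ (m,w_m),\ h_m.$$

A move consists of $I-AP_2$ followed by $\varphi_\nu(AP_1)$, where $\nu$ is the colour of the next site. The coloured sites adjacent to the current site or to the core have distinct colours. So after each move, the residual is supported on the core and the next site of the path.

The core contributes to the path only in the first and last moves. The path contributes to the core only in the second move, from a scalar multiple of $\iota v$ at $h_0$. After these moves and one more factor $I-AP_2$, the core therefore holds

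$$\Big(F_w(A_0)+\frac{\Gamma_w}{256}A_0\,\iota^*V_w\iota\Big)v.$$

Here $\Gamma_w$ is real with $|\Gamma_w|\ge2^{2m+1}$, and $F_w$ is a real polynomial bounded on $[0,\delta]$ by an absolute constant. Neither depends on the $V_{j,a}$.

The Hermitian matrix $X_w=-256\,\Gamma_w^{-1}A_0^{-1}F_w(A_0)$ has norm $O(q^24^{-m})$, which is at most $1$ for large $k_0$. Let

$$B_w=\begin{pmatrix}X_w&(I-X_w^2)^{1/2}\\(I-X_w^2)^{1/2}&-X_w\end{pmatrix}$$

be its unitary dilation [9]. Given $W$, draw the $V_{j,a}$ from $\mathbb P_1$. For the word drawn, the core block above vanishes, and a final $\varphi_0(AP_1)$ annihilates the rest. We have used $266m+398\le k$ factors. Each is one step with the other step size equal to zero, and we pad with zero steps. This proves (i).

For (ii), take $b=e_\star\otimes\frac\delta4(I-\rho W)^*f$ with a fixed unit vector $f$. Then $x=e_\star\otimes(I-\rho W)^{-1}f$. Forming $b$ takes one backward query to $W$. A product with $A$ takes one forward and one backward query to $W$. A product with $P_2$ takes $2md$ queries to the $V_{j,a}$ in a fixed order, and $P_1$ is known.

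We now argue as in Step 4 of the proof of Theorem 1, using Lemma 1 with $\tau=t$ and Lemma 3 in dimension $2N$. With probability at least $0.99$,

$$\|\hat x-x\|\ge0.9\rho^{t+1}\|x\|\ge\tfrac12\sigma^{t+1}\|x\|.\qquad\square$$

## 5 Conclusions

We have determined, up to a constant factor in the exponent, the worst-case black-box cost of matching the optimal step sizes of the HSS iteration. Suitable step sizes can turn a slowly convergent iteration into a short direct solver, yet competing with them requires a fixed power of the cost of exhaustive search. It follows that no variant of multipreconditioned GMRES with polynomial black-box cost can retain the optimality of the complete method on all systems. The same conclusion holds for Hermitian positive definite systems with two Hermitian positive definite preconditioners.

The results are asymptotic, and the constant $c$ obtained here is very small. The hard matrices are specially constructed, and their order is necessarily larger than the number of calls. They do not contradict the good performance of MRHSS reported in [17]. They show that a guarantee of near-optimality at polynomial cost must rely on further structure, such as commutativity or the origin of the matrix in a differential equation. The exact base of the exponential, and the corresponding problem for sequences of shifts, are not settled here.
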